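# Near-Global Minimization of $\ell_p$-over-$\ell_q$ Penalties for Totally Positive Dictionaries, with Application to Mass Spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-ratio penalties such as SPOQ recover nonnegative spikes well from ill-conditioned dictionaries. In that setting, the available algorithms are only known to reach critical points. We show that total positivity gives access to the global minimum, up to a constant. For $0<p\le1$ and $q=2$, polynomially many convex programs yield a signal whose effective sparsity is within a factor $O(1/\varepsilon)$ of the optimum, and whose residual exceeds the noise radius by a factor of at most $1+\varepsilon$. The guarantee holds for all data and does not depend on the dimension, condition number, spike separation or noise level. It extends to the product of a well-conditioned matrix and a totally positive one, such as an isotopic comb blurred by a Gaussian peak. For general positive dictionaries, such a guarantee is NP-hard. When the noise constraint is a band around the cumulative spectrum, one linear program comes within a factor four of the optimum for all $p\le1\le q$ simultaneously.

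**Index terms.** Approximation algorithms, mass spectrometry, nonconvex optimization, norm ratio, sparsity, total positivity.

## I. Introduction and background

### A. Optimizing norm ratios

For $0<p<q$ and $x\neq0$, the quantity
$$\mathcal N_{p,q}(x)=\big(\ell_p(x)/\ell_q(x)\big)^{pq/(q-p)}$$
is a scale-invariant *effective sparsity*. It equals $k$ when $x$ has $k$ nonzero entries of equal size, and it discounts small entries.

Extending the $\ell_1$-over-$\ell_2$ method of [2], Cherni, Chouzenoux, Duval and Pesquet [1] introduced SPOQ, a smoothed logarithm of $\ell_p/\ell_q$. They minimize it over nonnegative signals under a Euclidean noise constraint. On simulated mass spectra, with a dictionary of condition number $4\times10^4$, they obtain very good results for $q=2$ and $p\in\{0.75,1\}$. Their theorem gives convergence to a critical point.

This leaves open whether one can efficiently find a signal that is nearly as sparse as the data allow. Recovery theorems for ratios [3]–[5] describe minimizers under null-space or restricted isometry conditions, which finely sampled convolutions violate. Exact minimization is NP-hard in general [6].

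### B. Guarantees without incoherence

Approximation algorithms are known for the count $\ell_0$. Their guarantees deteriorate with a condition number [7], [8], and under a small-set expansion hypothesis this is unavoidable for general matrices [9]. For nonnegative systems with a $k$-sparse nonnegative solution, [10] finds $O(k/\varepsilon^3)$ atoms with $\ell_1$ error $\varepsilon\,\ell_1(y)$. That error is measured against the whole observation $y$, rather than the noise.

For Gaussian and related kernels, positivity gives noiseless uniqueness without separation [11], as well as stability of all feasible solutions under noise [12]. These results do not control the ratio. Neither does a bound on $\ell_0$, since a minimizer of the ratio may have a few large entries and very many small ones.

### C. Contribution and outline

Theorem 1 solves the SPOQ problem, for $q=2$ and $p\le1$, to within an additive constant, at the price of an arbitrarily small enlargement of the noise ball. Theorem 2 treats all $p\le1\le q$ at once under a band constraint. To our knowledge, these are the first constant-factor guarantees for global ratio minimization over dictionaries of unbounded condition number.

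The main step is a localization inequality. It compares one vertex of a polytope with every other point of that polytope, a few neighboring spikes at a time. Linear programming duality then turns any failure of this vertex into a direction of progress for a convex relaxation.

Several ingredients are classical. The vertex is a discrete Markov–Krein representation [13], whose paired support is familiar from the discrete moment problem [14]. Lemma 3 is of the same type as the partial Laplace expansion inequalities of Gantmacher–Krein and Fallat–Vishwakarma [15]. The outer loop combines the round-or-cut principle [16] with projected online gradient steps [17].

Section II states the problem and the localization inequality. Section III presents and analyzes the algorithm. Section IV treats mass spectrometry and band constraints.

## II. Problem formulation

### A. Sparse nonnegative reconstruction

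We write $\|\cdot\|=\ell_2(\cdot)$. Inequalities and absolute values of vectors are entrywise. The vector $x_S$ is $x$ with its entries outside $S$ set to zero.

Given a dictionary $D$ with $N$ columns, data $y$ and a radius $\xi>0$, let
$$\mathcal X_\xi=\{x\in\mathbb R^N:\ x\ge0,\ \|Dx-y\|\le\xi\}.$$
We assume that this set is nonempty. For $\beta,\eta\ge0$, the problem is to minimize $\Psi=\log R$ over $\mathcal X_\xi$, where
$$R(x)=\frac{(\ell_p^p(x)+\beta^p)^{1/p}}{(\ell_q^q(x)+\eta^q)^{1/q}}.\tag{1}$$
We put $R(0)=+\infty$ if $\eta=0$. This is the penalty of [1] without its third smoothing parameter, which Remark 2 restores.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. It is *strictly totally positive* (STP) if they are all positive.

**Assumption 1.** We are given a factorization $D=BA$. The matrix $A\in\mathbb R^{M\times N}$ is TN with columns of unit Euclidean norm, and
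$$\|u\|^2\le\|Bu\|^2\le\kappa\|u\|^2\qquad(u\in\mathbb R^M).$$

The basic case is $B=I$ and $\kappa=1$. The matrix $A$ may be arbitrarily ill-conditioned, or singular. Its columns have nonnegative inner products, so
$$\|x\|\le\|Ax\|\le\ell_1(x)\qquad(x\ge0).\tag{2}$$

Positivity of the entries alone would not be enough.

**Proposition 1.** Fix $p\in\,]0,1]$ and $C>0$, and let $q=2$ and $\beta=\eta=0$. For dictionaries with positive entries and normalized columns, it is NP-hard to find $x\in\mathcal X_{2\xi}$ such that $\Psi(x)\le\inf_{\mathcal X_\xi}\Psi+C$.

*Proof.* See Appendix A. ∎

**Remark 1.** Local optimality is not enough either, even for $D=I$. Take $p<1$, $q=2$, $\beta=\eta=0$ and $y=(1,\delta,\dots,\delta)$, with $(N-1)\delta^2=1$ and $\xi^2=1+\delta^2/4$. The first basis vector $e_1$ is feasible. On the face $x_1=0$, all other entries lie in $[\delta/2,3\delta/2]$, so the effective sparsity is of order $N$. Yet a minimizer on this face is a local minimizer, because raising $x_1$ to $t$ costs order $t^p$ and gains only $O(t)$.

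We use the following standard facts [18].

- **(F1)** STP matrices are dense in the TN matrices of the same size, by an explicit construction (Whitney).
- **(F2)** A matrix is STP if its minors on consecutive rows and columns are positive (Fekete).
- **(F3)** Products of TN matrices are TN. The $(i,j)$ entry of the inverse of a square STP matrix has strict sign $(-1)^{i+j}$. A nonzero null vector of an $(h-1)\times h$ STP matrix strictly alternates in sign.
- **(F4)** Nonzero nonnegative combinations of successive disjoint groups of columns of an STP matrix form an STP matrix.
- **(F5)** For small $\tau>0$, an STP matrix remains STP when the row $(1,\tau,\tau^2,\dots)$ is added on top, or the row $(\dots,\tau^2,\tau,1)$ at the bottom.

### B. The canonical vertex

Let $A$ be STP, not necessarily normalized, and let
$$\mathcal T=\{x\ge0:\ \underline b\le Ax\le\overline b\}\tag{3}$$
be nonempty. By (F5), choose a row $\omega^\top$ that can be placed on top of $A$ while keeping it STP. The *canonical vertex* $x^\circ$ is a basic optimal solution of $\min_{x\in\mathcal T}\omega^\top x$.

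An optimal basis consists of columns $P=\{n_1<\dots<n_d\}$ and rows $G=\{r_1<\dots<r_d\}$. The vertex vanishes outside $P$, and each row in $G$ is at one of its bounds.

**Lemma 1.** We have $n_{2c}=n_{2c-1}+1$ whenever $2\le 2c\le d$, and $n_d=N$ if $d$ is odd. Moreover, every $x\in\mathcal T$ satisfies
$$(-1)^{i-1}\big(A(x-x^\circ)\big)_{r_i}\ge0\qquad(1\le i\le d).\tag{4}$$

*Proof.* Optimality of the basis gives $\omega=\rho+A_{G,\cdot}^\top\lambda$, with $\rho\ge0$ and $\rho_P=0$. A positive $\lambda_i$ corresponds to a lower bound, and a negative one to an upper bound. By Cramer's rule, $\lambda_i$ has strict sign $(-1)^{i-1}$. This proves (4).

For $n\notin P$, the Schur complement formula gives
$$\rho_n\det A_{G,P}=\det\begin{pmatrix}\omega_n&\omega_P^\top\\A_{G,n}&A_{G,P}\end{pmatrix}.$$
The right side has strict sign $(-1)^{\#\{i:\,n_i<n\}}$. Since $\rho_n\ge0$, every index outside $P$ is preceded by an even number of elements of $P$. The first claim follows. ∎

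Set $n_0=1$, $n_{d+1}=N$, $r_0=0$, and $r_l=M+1$ for $l>d$. We define:

- the *cells* $C_c=\{n_{2c-1},n_{2c}\}$, for $1\le c\le\lceil d/2\rceil$, which partition $P$;
- the *blocks* $J_c=\{n_{2c},\dots,n_{2c+1}\}$, for $0\le c\le\lfloor d/2\rfloor$, which partition $\{1,\dots,N\}$;
- the *windows* $W_c=J_{c-1}\cup J_c\supset C_c$;
- the row intervals $I_l=\{j:r_{l-1}<j<r_{l+1}\}$.

Cells and blocks with other indices are empty. Each column belongs to at most two windows. The intervals $I_l$ of a given parity are pairwise disjoint. Finally, put $f_c=Ax^\circ_{C_c}$.

### C. Localization properties

**Proposition 2.** For every $x\in\mathcal T$, each cell and each block satisfy, respectively,
$$f_c\le Ax_{W_c}+(\overline b-\underline b)_{I_{2c}},\tag{5}$$
$$Ax_{J_c}\le2f_c+2f_{c+1}+(\overline b-\underline b)_{I_{2c+1}}.\tag{6}$$
If the last row of $A$ consists of ones, then for $1\le c\le d/2$ the interval
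$$\Big[\sum_{n<n_{2c-1}}x^\circ_n,\ \sum_{n\le n_{2c}}x^\circ_n\Big]\tag{7}$$
contains a partial sum of $x$.

*Proof.* See Appendix B. ∎

By (5), every spike of $x^\circ$ above the noise forces nearby mass in $x$. This will control the numerator of (1). By (6), $x$ has no spike much larger than the nearby spikes of $x^\circ$ and the local noise. This will control the denominator. The error terms in each family have disjoint supports, however much the columns of $A$ overlap.

## III. Minimization algorithm

In this section, $0<p\le1$ and $q=2$. Until the last step of the proof of Theorem 1, $A$ is STP with unit columns.

### A. Preliminaries

Fix a center $\bar x\ge0$ and positive widths $w\in\mathbb R^M$. We apply Section II to the tube
$$\mathcal T=\{x\ge0:\ |A(x-\bar x)|\le w\}.$$
The minimizer that we seek need not belong to this tube. The next lemma extends inequalities beyond it.

**Lemma 2.** If an affine function $\varphi$ is nonnegative on $\mathcal T$, a linear program yields $\lambda\in\mathbb R^M$ such that
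$$\varphi(x)\ge\langle|\lambda|,w\rangle+\langle\lambda,A(x-\bar x)\rangle\qquad\text{for all }x\ge0.$$

*Proof.* Write $v=A(x-\bar x)$. The affine Farkas lemma gives the identity
$$\varphi(x)=\varphi_0+\langle\rho,x\rangle+\langle\lambda^+,w+v\rangle+\langle\lambda^-,w-v\rangle,$$
with $\varphi_0,\rho,\lambda^\pm\ge0$. Take $\lambda=\lambda^+-\lambda^-$. ∎

**Proposition 3.** By solving $O(MN)$ linear programs, one can find $x',x''\ge0$ and $\lambda,\pi\in\mathbb R^M$ with the following properties.

(i) Both $\|A(x'-\bar x)\|$ and $\|A(x''-\bar x)\|$ are at most $7\|w\|$.

(ii) We have $\langle|\lambda|,w\rangle\le1$, $\pi\ge0$ and $\sum_j\pi_j\le2$.

(iii) For any $x\ge0$, put
$$v=A(x-\bar x),\qquad\zeta=1+\langle\lambda,v\rangle,\qquad Q=\sum_j\pi_j\frac{v_j^2}{w_j^2}.$$
If $\zeta>0$, then
$$\min\{R(x'),R(x'')\}^p\le451\Big(\frac{1+Q}{\zeta^2}\Big)^{1-p/2}R(x)^p.\tag{8}$$

*Proof.* See Appendix C. ∎

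The vector $x'$ is the canonical vertex with some cells deleted, and $x''$ has one additional spike. If some $x$ is much sparser than both, then (8) forces $\zeta$ to be small or $Q$ to be large. Both quantities are affine in the entries of $Ax$ and their squares. We therefore search over these lifted variables.

### B. Proposed algorithm

After dividing $x,y,\beta,\eta$ by $\xi$, we may assume that $\xi=1$. Find $x^0\in\mathcal X_1$ by nonnegative least squares. Let $\mathcal K$ be the set of pairs $(g,s)\in\mathbb R^M\times\mathbb R^M$ for which some $\bar x\ge0$ satisfies
$$g=A(\bar x-x^0),\qquad s_j\ge g_j^2\ \ (1\le j\le M),\qquad\|D\bar x-y\|^2+\sum_j(s_j-g_j^2)\le1.\tag{9}$$
By Assumption 1, the function $\|D\bar x-y\|^2-\|A(\bar x-x^0)\|^2$ is convex in $\bar x$. Hence $\mathcal K$ is convex. It is compact by (2), and it contains $(0,0)$. One may read $g$ as a mean and $s_j-g_j^2$ as a variance.

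**Algorithm 1.** Given $\varepsilon\in\,]0,1]$, set
$$\theta=\sqrt{\varepsilon/(30\kappa)},\qquad L=3M/\theta^2,\qquad z_0=(0,0).$$
For $k=0,\dots,\lceil320L^2\rceil-1$:

1. Write $z_k=(g,s)$ and take $\bar x$ as in (9). Set $w_j=\theta\,(s_j-g_j^2+\theta^2/M)^{1/2}$.
2. Compute $x'_k,x''_k,\lambda,\pi$ by Proposition 3.
3. Form the affine function
$$\Gamma_k(\tilde g,\tilde s)=\frac{\theta^2}{8}\sum_j\pi_j\frac{\tilde s_j-2g_j\tilde g_j+g_j^2}{w_j^2}-\langle\lambda,\tilde g-g\rangle.$$
4. Let $z_{k+1}$ be the Euclidean projection of $z_k+\nabla\Gamma_k/(4L^2)$ onto $\mathcal K$.

Return the vector $\hat x$ with the smallest penalty among all $x'_k$ and $x''_k$.

There are $O(\kappa^2M^2/\varepsilon^2)$ iterations. Each uses $O(MN)$ linear programs and one convex quadratically constrained program, all of polynomial size. We measure complexity by the number of these programs, and take them to be solved exactly.

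### C. Global analysis

**Theorem 1.** Suppose that Assumption 1 holds. Let $0<p\le1$, $q=2$, $\beta,\eta\ge0$ and $0<\varepsilon\le1$. With $O(\kappa^2M^3N/\varepsilon^2)$ convex programs, one can compute $\hat x\in\mathcal X_{(1+\varepsilon)\xi}$ such that
$$\Psi(\hat x)\le\inf_{x\in\mathcal X_\xi}\Psi(x)+\Big(\frac1p-\frac12\Big)\log\frac{240\kappa}{\varepsilon}+\frac{\log451}{p}.\tag{10}$$
In particular, for $\beta=\eta=0$ there is an absolute constant $C$ such that
$$\mathcal N_{p,2}(\hat x)\le\frac{C\kappa}{\varepsilon}\inf_{x\in\mathcal X_\xi\setminus\{0\}}\mathcal N_{p,2}(x).$$

*Proof.* We first take $A$ to be STP and $\xi=1$.

*Every candidate is nearly feasible.* At any iteration, put $V=\sum_j(s_j-g_j^2)$, so that $\|w\|=\theta\sqrt{V+\theta^2}$. By Proposition 3(i), the Cauchy–Schwarz inequality and (9), both candidates have residual at most
$$\|D\bar x-y\|+7\sqrt\kappa\,\theta\sqrt{V+\theta^2}\le\sqrt{(1+\theta^2)(1+49\kappa\theta^2)}\le1+25\kappa\theta^2=1+\tfrac56\varepsilon.$$

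*Bounds on $\Gamma_k$.* Since $w_j^2\ge\theta^2(s_j-g_j^2)$ and $\sum_j\pi_j\le2$, we have $\Gamma_k(z_k)\le1/4$. Also $\|g\|\le\|D(\bar x-x^0)\|\le2$ and $w_j^2\ge\theta^4/M$. Proposition 3(ii) therefore gives
$$\|\nabla\Gamma_k\|\le\frac{M}{4\theta^2}+\frac{M}{\theta^2}+\frac{\sqrt M}{\theta^2}\le L.$$

*Some iteration competes with any given signal.* Fix $x\in\mathcal X_1$. Put $g^*=A(x-x^0)$ and $s_j^*=(g_j^*)^2$. Then $z^*=(g^*,s^*)$ belongs to $\mathcal K$, and $\|z^*-z_0\|^2\le4+16=20$.

If $\Gamma_k(z^*)>1/2$, then $\langle\nabla\Gamma_k,z^*-z_k\rangle>1/4$. Projection is nonexpansive, so
$$\|z_{k+1}-z^*\|^2<\|z_k-z^*\|^2-\frac1{8L^2}+\frac1{16L^2}.$$
This cannot happen at all $\lceil320L^2\rceil$ iterations. Hence $\Gamma_k(z^*)\le1/2$ for some $k$.

In the notation of Proposition 3 at that iteration, $v=g^*-g$ and $\Gamma_k(z^*)=\theta^2Q/8-(\zeta-1)$. Thus
$$\zeta\ge\frac12+\frac{\theta^2Q}{8},\qquad\zeta^2\ge\frac14+\frac{\theta^2Q}{8}\ge\frac{\theta^2}{8}(1+Q).$$
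Now (8) gives $R(\hat x)^p\le451\,(240\kappa/\varepsilon)^{1-p/2}R(x)^p$. Since $x$ is arbitrary, (10) follows. Raising this inequality to the power $2/(2-p)\le2$ gives the last claim, with $C=240\cdot451^2$.

*Reduction to the STP case.* Let $A$ be TN, and set $\delta=\varepsilon\xi/18$. By (F1) and normalization, choose an STP matrix $A'$ with unit columns such that, in operator norm,
$$\|B(A-A')\|\,(\|y\|+3\xi)\le\delta.$$
By (2), a nonnegative vector with residual at most $3\xi$ for either dictionary has norm at most $\|y\|+3\xi$. Its two residuals therefore differ by at most $\delta$.

Run Algorithm 1 with dictionary $BA'$ and radius $\xi+\delta$. The feasible set of this problem contains $\mathcal X_\xi$. The output has true residual at most $(\xi+\delta)(1+5\varepsilon/6)+\delta\le(1+\varepsilon)\xi$. ∎

**Remark 2.** The penalty of [1] replaces $t^p$ by $(t^2+\alpha^2)^{p/2}-\alpha^p$, which lies between $t^p-\alpha^p$ and $t^p$. For $\beta>0$, (10) therefore holds for that penalty with the extra term $p^{-1}\log(1+N\alpha^p/\beta^p)$. The amplitude bound $x_{\max}$ imposed in [1] is inactive when $x_{\max}\ge\|y\|+2\xi$.

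**Remark 3.** Take $\beta=0$ and $\eta=\|y\|+2\xi$. The denominator of (1) then varies by a factor of at most $\sqrt2$ on $\mathcal X_{2\xi}$. So Theorem 1 also gives a constant-factor guarantee for plain $\ell_p$ minimization with $p<1$.

## IV. Application to mass spectrometry

### A. Dictionaries covered

Consider a molecule with $k_e$ atoms of each element $e$. Let $\phi_e(z)$ be the generating polynomial of the isotope distribution of $e$. Suppose that its lightest isotope has abundance $\varpi_e>1/2$. The isotopic pattern of the molecule has generating polynomial $\prod_e\phi_e(z)^{k_e}$. We model this pattern as constant over the mass window, whereas the averagine pattern of [1] varies slowly with mass.

*Profile spectra.* The Gaussian matrix with entries $\exp(-(t_j-m_n)^2/2\sigma^2)$ is STP for any increasing sampling points $t_j$, any increasing masses $m_n$ and any $\sigma>0$ [18]. Normalizing its columns gives $A$.

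Suppose that the sampling is uniform and that its step divides the isotope spacing. Let $B$ be the full convolution with the isotopic pattern. On the unit circle, $2\varpi_e-1\le|\phi_e|\le1$. After a common rescaling of $B$, $y$ and $\xi$, Parseval's identity gives Assumption 1 with
$$\kappa=\prod_e(2\varpi_e-1)^{-2k_e}.$$
For instance, $\mathrm C_{44}\mathrm H_{70}\mathrm N_{12}\mathrm O_{13}$ has mass close to 1000 Da. The abundances $0.9893$, $0.999885$, $0.99636$ and $0.99757$ give $\kappa<10$. This holds for every peak width and mass grid, although the condition number of $D$ is unbounded as the mass grid is refined.

*Centroided spectra on the integer mass grid.* For carbon, hydrogen and nitrogen, $\phi_e$ has degree one. Their joint convolution matrix is a product of nonnegative bidiagonal matrices, so it is TN at any molecular mass. Only oxygen and sulfur then contribute to $\kappa$.

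### B. One linear program for all exponents

Suppose now that the columns of $D\in\mathbb R^{M\times N}$ are probability distributions. Let $\Phi_{jn}=\sum_{i\le j}D_{in}$, and consider
$$\mathcal B=\{x\ge0:\ \underline b\le\Phi x\le\overline b\},\qquad\underline b_M=\overline b_M=m>0.$$
This constraint fixes the total abundance $m$ and confines the cumulative spectrum to a band. Kolmogorov–Smirnov confidence regions for ion counts have this form.

**Theorem 2.** Let $D$ be STP and $\mathcal B$ nonempty. The canonical vertex $x^\circ$ of $\mathcal B$ satisfies
$$\sum_n\psi(x^\circ_n)\le4\sum_n\psi(x_n/4)\tag{11}$$
for every $x\in\mathcal B$ and every concave $\psi$ on $[0,\infty[$ with $\psi(0)=0$. Consequently, for all $0<p\le1\le q<\infty$ with $p<q$, and all $\beta,\eta\ge0$,
$$\Psi(x^\circ)\le\min_{\mathcal B}\Psi+\Big(\frac1p-\frac1q\Big)\log4,\qquad\mathcal N_{p,q}(x^\circ)\le4\min_{\mathcal B}\mathcal N_{p,q}.$$

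*Proof.* The matrix $\Phi$ is the product of a unit triangular TN matrix and $D$. It is therefore STP by the Cauchy–Binet formula, and its last row consists of ones.

Represent $x$ and $x^\circ$ as partitions of $[0,m]$ into consecutive intervals whose lengths are their entries. By (7), the closed interval of each cell of $x^\circ$ contains a partial sum of $x$. This also holds for a final singleton cell, whose interval contains $m$.

Hence the open interval of an entry of $x$ meets at most two cells of positive length. Otherwise it would contain the closed interval of a middle cell. It therefore meets at most four nonzero entries of $x^\circ$.

Thus $x^\circ$ is obtained by splitting each entry of $x$ into at most four pieces, and then merging pieces. By Jensen's inequality, the pieces of $x_n$ contribute at most $4\psi(x_n/4)$. Merging cannot increase the sum, since $\psi$ is subadditive. This proves (11).

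The choices $\psi(t)=t^p$ and $\psi(t)=-t^q$ give $\ell_p^p(x^\circ)\le4^{1-p}\ell_p^p(x)$ and $\ell_q^q(x^\circ)\ge4^{1-q}\ell_q^q(x)$. The remaining claims follow. ∎

If $D$ is only TN, approximate it by a column-stochastic STP matrix and widen the first $M-1$ rows of the band accordingly. The same bounds then hold, with an arbitrarily small violation of the band.

Property (7) is a version for bands of the Chebyshev–Markov–Stieltjes inequalities [13]. A similar splitting argument is used for minimum-entropy couplings in [19].

## V. Conclusion

For totally positive dictionaries, and for their products with well-conditioned matrices, convex programming reaches the global SPOQ minimum up to a constant. No incoherence or separation is needed. For general positive dictionaries, this is NP-hard.

Theorem 1 is a complexity result. Its constants and iteration count are large, and it concerns Algorithm 1 rather than the trust-region method of [1]. Theorem 2 has a small constant and needs only one linear program. For the Euclidean constraint, two questions remain open: whether the enlargement of the radius can be removed, and whether the result extends to $q>2$ or to $1<p<2$.

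## Appendix A. Proof of Proposition 1

We use the hardness of Label Cover [20], [21]. An instance is a biregular bipartite graph with a finite label set and a map $\sigma_e$ on labels for each edge $e=(u,v)$. The edge is satisfied if $\sigma_e$ sends the label of $u$ to that of $v$. For every $\delta>0$, there is a label set for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges.

Let $K$ be the number of vertices. Consider the system $Ex=b$, with entries of $E$ in $\{-1,0,1\}$, given by
$$\sum_ix_{v,i}=1\quad\text{for each vertex }v,\qquad\sum_{i:\,\sigma_e(i)=j}x_{u,i}=x_{v,j}\quad\text{for each }e=(u,v)\text{ and }j.$$
A satisfying labeling gives a binary solution with $K$ ones, for which $R^p=K^{1-p/2}$.

Now take an instance of the second kind and a solution $x\ge0$. Draw the labels independently from the distributions $x_v$. The edge $(u,v)$ is satisfied with probability $\|x_v\|^2\ge\|x_u\|^2$. Averaging over edges and using biregularity gives $\|x\|^2\le\delta K$.

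Each of these estimates involves only the variables of one edge. Hence there is $\xi>0$, depending only on $\delta$ and the label set, such that every $x\ge0$ with $|Ex-b|\le6\xi$ satisfies $\|x\|^2\le2\delta K$ and $\ell_1(x)\ge K/2$. Hölder's inequality then gives
$$R(x)^p\ge\big(\ell_1(x)/\|x\|\big)^{2-p}\ge\big(K/(8\delta)\big)^{1-p/2}.$$

Let $D$ consist of the row $\mathbf1^\top$ and the rows of $E+2\cdot\mathbf1\mathbf1^\top$, and let $y=(K,\,b+2K\mathbf1)$. Exact solutions of $Ex=b$ satisfy $Dx=y$, and $\|Dx-y\|\le2\xi$ implies $|Ex-b|\le6\xi$. The entries of $D$ lie in $\{1,2,3\}$, so normalizing its columns changes ratios by a factor of at most $3$. For small $\delta$, the gap in $\Psi$ between the two cases exceeds $C$. ∎

## Appendix B. Proof of Proposition 2

We begin with a statement about partial sums.

**Lemma 3.** Let $T$ be STP with $h$ columns, and let $r_1<\dots<r_h$ be row indices. Suppose that $(-1)^{i-1}(Ta)_{r_i}\ge0$ for all $i$. Then, for $1\le l\le h$,
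$$(-1)^{l-1}\sum_{i\le l}a_iT_{ji}\ge0\quad(j\ge r_l),\qquad(-1)^{l-1}\sum_{i\ge l}a_iT_{ji}\ge0\quad(j\le r_l).$$

*Proof.* The second inequality follows from the first by reversing the order of rows and columns and multiplying $a$ by $(-1)^{h-1}$.

Invert the submatrix on the rows $r_i$ and use (F3). This writes $a$ as a nonnegative combination of vectors with positive first entry, whose images under $T$ vanish on all but one of these rows. It thus suffices to prove the first inequality under the following hypothesis:

> $a_1>0$, and $Ta$ vanishes on a set of $h-1$ rows, at least $l-1$ of which have index at most $j$.

We argue by induction on $l$, for all $T$ and $h\ge l$. The case $l=1$ is clear.

Let $l\ge2$, and let $r\le j$ be the first row of the set. Rescale the columns of $T$, and the entries of $a$ inversely, so that row $r$ consists of ones. Put
$$\bar a_i=a_1+\dots+a_i,\qquad T'_{ki}=T_{k,i+1}-T_{ki}.$$
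Then $\bar a_h=(Ta)_r=0$. The matrix $T'$, restricted to the rows $k>r$, is STP by (F2). Indeed, each of its minors on consecutive columns equals a minor of $T$ that includes row $r$. Summation by parts gives
$$\sum_{i\le l}a_iT_{ki}=\bar a_lT_{kl}-\sum_{i<l}\bar a_iT'_{ki}.\tag{12}$$

Taking $h$ in place of $l$ shows that $T'(\bar a_1,\dots,\bar a_{h-1})^\top$ vanishes on the other $h-2$ rows of the set. Since $\bar a_1>0$, (F3) gives $(-1)^{i-1}\bar a_i\ge0$ for all $i$.

Now set $k=j$ in (12) and multiply by $(-1)^{l-1}$. The first term is nonnegative. The second is zero if $j=r$. If $j>r$, it is nonnegative by the induction hypothesis for $T'$ and $l-1$. ∎

Fix $x\in\mathcal T$, and put $\delta=x-x^\circ$ and $v=A\delta$. Note that $|v|\le\overline b-\underline b$. The proposition is immediate if $\delta=0$, so assume otherwise.

Divide the sequence of nonzero entries of $\delta$ into its $h$ maximal *runs* of constant sign. Let $T_l$ be the image under $A$ of the restriction of $|\delta|$ to run $l$. Set $T_l=0$ for $l\notin\{1,\dots,h\}$. By (F4), the matrix $(T_1,\dots,T_h)$ is STP. If $\sigma$ is the sign of the first run, then
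$$v=\sigma\,(T_1-T_2+T_3-\cdots).$$

*Step 1: location of the runs.* Suppose that $k\ge0$ and $k+h\le d$. Inverting the submatrix on the rows $r_{k+1},\dots,r_{k+h}$ and using (4) and (F3) gives $\sigma=(-1)^k$. This cannot hold for both $k=0$ and $k=1$. Hence $h\ge d$, and $\sigma=+1$ if $h=d$.

The negative entries of $\delta$ lie in the cells. By Lemma 1, a cell meets at most one negative run. So there are at most $\lceil d/2\rceil$ negative runs. At most $\lfloor d/2\rfloor$ of them are followed by another run, because the last cell is $\{N\}$ when $d$ is odd. There are therefore at most $d$ runs from the first negative one onward. It follows that $\sigma=+1$ and $h\in\{d,d+1\}$.

The first $\lfloor d/2\rfloor$ negative runs lie in the $\lfloor d/2\rfloor$ two-element cells, so each lies in exactly one cell. Any further negative run lies in $\{N\}$. Consequently, whenever these runs exist,
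$$\text{run }2c\subset C_c,\qquad\text{run }2c+1\subset J_c.\tag{13}$$

*Step 2: a three-term inequality.* If $h=d+1$, append a bottom row to $(T_1,\dots,T_h)$ as in (F5). For small $\tau$, the alternating sum has sign $(-1)^{h-1}$ on this row, whose index is $r_{d+1}=M+1$. For either value of $h$, Lemma 3 now applies to $a=(1,-1,1,\dots)$. It shows that
$$H_l=T_l-T_{l-1}+T_{l-2}-\cdots\ \text{ is nonnegative on rows }j\ge r_l,$$
$$H'_l=T_l-T_{l+1}+T_{l+2}-\cdots\ \text{ is nonnegative on rows }j\le r_l.$$
Set $H_l=0$ for $l\le0$ and $H'_l=0$ for $l>h$. For $1\le l\le h$, the vector $T_l-T_{l-1}-T_{l+1}$ equals each of
$$-H_{l+1}-H_{l-2},\qquad-H'_{l-1}-H'_{l+2},\qquad(-1)^{l-1}v-H_{l-2}-H'_{l+2},$$
where the first expression requires $l<h$ and the second requires $l>1$.

For $1\le j\le M$, use the first expression if $j\ge r_{l+1}$, the second if $j\le r_{l-1}$, and the third otherwise. This gives
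$$T_l\le T_{l-1}+T_{l+1}+|v|_{I_l}.\tag{14}$$

*Step 3: conclusion.* Let $x\wedge x^\circ$ denote the entrywise minimum. By (13),
$$f_c=A(x\wedge x^\circ)_{C_c}+T_{2c},\qquad A(x\wedge x^\circ)_{C_c}+T_{2c-1}+T_{2c+1}\le Ax_{W_c}.$$
Together with (14), these give (5). Similarly,
$$Ax_{J_c}\le f_c+f_{c+1}+T_{2c+1},\qquad T_{2c}\le f_c,\qquad T_{2c+2}\le f_{c+1},$$
and (14) gives (6).

Finally, suppose that the last row of $A$ consists of ones and that $2c\le d$. Let $i$ and $i'$ be the first and last indices of run $2c$. Both $H_{2c-1}$ and $H_{2c}$ are nonnegative on row $M$. This gives the two outer inequalities in
$$\sum_{n<i}x^\circ_n\le\sum_{n<i}x_n\le\sum_{n\le i'}x_n\le\sum_{n\le i'}x^\circ_n.$$
Since $i,i'\in C_c$, the interval (7) contains a partial sum of $x$. ∎

## Appendix C. Proof of Proposition 3

Compute the canonical vertex $x^\circ$ of the tube, for which $\overline b-\underline b=2w$. For each cell, put
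$$a_c=\|f_c\|,\qquad\mu_c=\min_{x\in\mathcal T}\sum_{n\in W_c}x_n.$$
Ignore the cells with $a_c=0$. Call any other cell *strong* if $\mu_c\ge a_c/4$, and *weak* otherwise. Let $x'$ be the restriction of $x^\circ$ to the strong cells, and let $x''=x'+\|w\|e_1$.

*Step 1: the weak cells can be deleted together.* For a weak cell, apply (5) to a vector attaining $\mu_c$. By (2), the first term on the right has norm at most $a_c/4$. Hence
$$\|f_c-(f_c)_{I_{2c}}\|\le\frac{a_c}4,\qquad a_c\le\frac83\|w_{I_{2c}}\|.\tag{15}$$

The intervals $I_{2c}$ are disjoint, so the unit vectors $f_c/a_c$ of two different weak cells have inner product at most $1/2$. Number the weak cells consecutively. The Gram matrix $\Omega$ of their unit vectors is TN by (F3) and (F4). Its $2\times2$ minors give $\Omega_{il}\le\Omega_{ij}\Omega_{jl}$ for $i<j<l$. Thus $\Omega_{il}\le2^{-|i-l|}$, and $\Omega$ has operator norm at most $3$. By (15),
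$$\Big\|\sum_{c\text{ weak}}f_c\Big\|\le\sqrt3\Big(\sum_{c\text{ weak}}a_c^2\Big)^{1/2}\le\frac8{\sqrt3}\|w\|\le5\|w\|.$$
Since $\|A(x^\circ-\bar x)\|\le\|w\|$ and $\|Ae_1\|=1$, property (i) follows.

From now on, $x\ge0$ is arbitrary and $v=A(x-\bar x)$. The multipliers constructed below do not depend on $x$.

*Step 2: the numerator.* For each strong cell, apply Lemma 2 to $\sum_{n\in W_c}x_n-\mu_c$, and call the multiplier $\lambda^c$. Put $\nu_c=\mu_c+\langle|\lambda^c|,w\rangle$ and $t_c=\langle\lambda^c,v\rangle/\nu_c$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\sum_{n\in W_c}x_n\ge\nu_c(1+t_c)_+,\qquad t_c^2\le\sum_j\frac{|\lambda^c_j|w_j}{\nu_c}\,\frac{v_j^2}{w_j^2}.\tag{16}$$
If $\beta>0$, add one more index $c$, with $\nu_c=\beta$, $\lambda^c=0$ and $t_c=0$. Let $S=\sum_c\nu_c^p$.

A strong cell has at most two entries, each at most $a_c\le4\nu_c$ by (2). Hence
$$\ell_p^p(x')+\beta^p\le8S.\tag{17}$$

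Suppose that $S>0$, and let $\mathbb E$ denote the average over $c$ with weights $\nu_c^p/S$. Define
$$\lambda=\mathbb E\,[\lambda^c/\nu_c],\qquad\pi'_j=\mathbb E\,[\,|\lambda^c_j|w_j/\nu_c],\qquad Q'=\sum_j\pi'_j\frac{v_j^2}{w_j^2}.$$
Then $\langle|\lambda|,w\rangle\le\sum_j\pi'_j\le1$.

Put $Z=(1+t_c)_+$. The map $t\mapsto t^p$ is subadditive and each column lies in at most two windows, so (16) gives
$$S\,\mathbb EZ^p\le2\big(\ell_p^p(x)+\beta^p\big),\qquad\mathbb EZ\ge\zeta,\qquad\mathbb EZ^2\le2(1+Q').$$
By Hölder's inequality, $(\mathbb EZ)^{2-p}\le\mathbb EZ^p\,(\mathbb EZ^2)^{1-p}$. Combining these bounds with (17), we obtain for $\zeta>0$
$$\ell_p^p(x')+\beta^p\le32\,\frac{(1+Q')^{1-p}}{\zeta^{2-p}}\big(\ell_p^p(x)+\beta^p\big),\qquad\zeta^2\le2(1+Q').\tag{18}$$
If $S=0$, take $\lambda=\pi'=0$. Then (18) holds trivially.

*Step 3: the denominator.* Let $u_c$ be the right side of (6), and put $U^2=\sum_c\|u_c\|^2$. A strong cell has $a_c\le\sqrt2\,\|x'_{C_c}\|$. With (15), this gives
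$$U\le4\Big(\sum_ca_c^2\Big)^{1/2}+2\|w\|\le4\sqrt2\,\|x'\|+\frac{38}3\|w\|\le14\|x''\|.$$
The last step uses the Cauchy–Schwarz inequality and $\|x''\|^2\ge\|x'\|^2+\|w\|^2$.

For each block $c$ and row $i$, apply Lemma 2 to $u_{ci}-(Ax_{J_c})_i$, and call the multiplier $\lambda^{ci}$. Evaluating at $\bar x$ shows that $\Lambda_{ci}=\langle|\lambda^{ci}|,w\rangle\le u_{ci}$. For all $x\ge0$,
$$0\le(Ax_{J_c})_i\le(u_{ci}-\Lambda_{ci})+\sum_j|\lambda^{ci}_j|w_j\,\frac{|v_j|}{w_j}.$$
The right side is a combination of $1$ and the numbers $|v_j|/w_j$, with nonnegative weights that sum to $u_{ci}$. By the Cauchy–Schwarz inequality,
$$(Ax_{J_c})_i^2\le u_{ci}^2+u_{ci}\sum_j|\lambda^{ci}_j|w_j\,\frac{v_j^2}{w_j^2}.$$

Define $\pi''_j=U^{-2}\sum_{c,i}u_{ci}|\lambda^{ci}_j|w_j$, with $\pi''=0$ if $U=0$. Then $\sum_j\pi''_j\le1$. Setting $\pi=\pi'+\pi''$ gives property (ii) and $Q\ge Q'$. Summing over $c$ and $i$, and using (2) on each block, we obtain
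$$\|x\|^2\le\sum_c\|Ax_{J_c}\|^2\le U^2(1+Q)\le196\,(1+Q)\|x''\|^2.\tag{19}$$

*Step 4: the ratio.* Let $\zeta>0$ and $Y=\big((1+Q)/\zeta^2\big)^{1-p/2}$. By (18), $Y\ge1/2$. We may assume that $R(x)$ is finite.

Suppose first that $\|x\|\le\eta$. The denominator of $R(x')$ is then at least $1/\sqrt2$ times that of $R(x)$. So (18) gives $R(x')^p\le32\sqrt2\,Y R(x)^p$.

Suppose instead that $\|x\|>\eta$. Then $R(x)\ge1/\sqrt2$, and hence $1\le3YR(x)^p$. Moreover, $\ell_p^p(x'')\le\ell_p^p(x')+\|w\|^p$ and $\|w\|\le\|x''\|$. By (18) and (19),
$$R(x'')^p\le1+32\cdot14^p\,YR(x)^p\le451\,YR(x)^p.$$
This proves (8). ∎

## References

[1] A. Cherni, E. Chouzenoux, L. Duval and J.-C. Pesquet, "SPOQ $\ell_p$-over-$\ell_q$ regularization for sparse signal recovery applied to mass spectrometry," *IEEE Trans. Signal Process.*, 2020.

[2] A. Repetti, M. Q. Pham, L. Duval, E. Chouzenoux and J.-C. Pesquet, "Euclid in a taxicab: sparse blind deconvolution with smoothed $\ell_1/\ell_2$ regularization," *IEEE Signal Process. Lett.*, 2015.

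[3] Y. Rahimi, C. Wang, H. Dong and Y. Lou, "A scale-invariant approach for sparse signal recovery," *SIAM J. Sci. Comput.*, 2019.

[4] Y. Xu, A. Narayan, H. Tran and C. G. Webster, "Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing," *Appl. Comput. Harmon. Anal.*, 2021.

[5] L. Yu and N.-J. Huang, "Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm," arXiv:2605.25397, 2026.

[6] M. Tao, X.-P. Zhang and Y.-B. Zhao, "On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions," preprint, 2024.

[7] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 1995.

[8] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, 2021.

[9] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

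[10] A. Bhaskara, A. T. Suresh and M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications," arXiv:1501.01689, 2015.

[11] G. Schiebinger, E. Robeva and B. Recht, "Superresolution without separation," arXiv:1506.03144, 2015.

[12] A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi, "Sparse non-negative super-resolution: simplified and stabilised," arXiv:1804.01490, 2018.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[14] A. Prékopa, "The discrete moment problem and linear programming," *Discrete Appl. Math.*, 1990.

[15] S. M. Fallat and P. K. Vishwakarma, "Inequalities for totally nonnegative matrices: Gantmacher–Krein, Karlin, and Laplace," *Linear Algebra Appl.*, 2024.

[16] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

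[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[18] A. Pinkus, *Totally Positive Matrices*. Cambridge University Press, 2010.

[19] F. Cicalese, L. Gargano and U. Vaccaro, "Minimum-entropy couplings and their applications," *IEEE Trans. Inf. Theory*, 2019.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[21] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, 1998.
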